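# Fair $k$-Center: the Cost of Keeping the Centers Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fair $k$-center solution summarizes a changing data set, each update should bring in few new centers. This number, the *recourse*, can be constant for ordinary $k$-center at a constant approximation ratio. We prove two unconditional lower bounds for the fair problem with $m$ groups.

1. Every finite ratio forces amortized recourse $\Omega(m)$, even for insertions only and on the real line. This is optimal. In any metric we maintain ratio $9$ with worst-case recourse $2m$ under insertions, and, given bounds on the distances, ratio $55$ with amortized recourse $O(m)$ under insertions and deletions.
2. Every ratio below $3$ forces worst-case recourse $\Omega(\min\{k,2^D\})$ in doubling dimension $D$, even for insertions only and two groups. In general metrics, $3$ is the exact threshold: with unrestricted running time, ratio $3$ can be maintained with worst-case recourse $O(\sqrt{mk})$.

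The lower bounds hold for any amount of time and memory. The algorithms store the whole input.

## 1 Introduction

A summary of a data set is a small set of representatives on which later work is based. In fair $k$-center, each demographic group has a quota of representatives, so that no group dominates the summary (Kleindessner et al., 2019).

Data sets change, and summaries must follow them. Gan, Golin, Yang and Zhang (2023) gave a dynamic incremental $(3+\epsilon)$-approximation for fair $k$-center in metrics of bounded doubling dimension. They asked about a better ratio, about general metrics, and about deletions. Their algorithm maintains a coreset and computes the centers from it afresh, so nothing prevents one insertion from replacing all $k$ centers.

For ordinary $k$-center this defect can be removed, since a constant number of replacements per update suffices for a constant ratio. We ask how far it can be removed for the fair problem. The answer depends on the number of groups, on the ratio $3$, and on the doubling dimension.

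### 1.1 Definition of the Dynamic Fair $k$-Center Problem

Let $(X,d)$ be a metric space whose points are divided into groups $1,\dots,m$. Group $j$ has capacity $k_j\ge1$, and $k=\sum_j k_j$. A set is *feasible* if it has at most $k_j$ points of each group $j$. For finite $P\subseteq X$, the *cost* of $S\subseteq P$ is $\max_{p\in P}d(p,S)$, and $OPT(P)$ is the least cost of a feasible $S\subseteq P$.

Starting from $P_0=\emptyset$, update $t$ inserts or deletes one point and produces $P_t$. The *incremental* setting has insertions only, and the *fully dynamic* setting has both kinds of update. A $\rho$-approximation algorithm answers update $t$ with a feasible $S_t\subseteq P_t$ of cost at most $\rho\cdot OPT(P_t)$. Its *recourse* at time $t$ is $|S_t\setminus S_{t-1}|$. The *worst-case* recourse is the maximum of this over the sequence, and the *amortized* recourse is the average.

Our results are as follows.

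- **Fairness costs a factor $m$.** For every finite ratio and every capacity vector, the amortized recourse is at least $\lfloor m/2\rfloor/4$, already in the incremental setting on the line (Theorem 4.1).
- **This is tight.** In any metric there is an incremental $9$-approximation with worst-case recourse $2m$. Given bounds on the distances, there is also a fully dynamic $55$-approximation with amortized recourse $O(m)$. Both run in polynomial time (Theorems 4.2 and 4.3).
- **Ratios below $3$ are unstable.** With two groups and doubling dimension $D$, they force recourse $\Omega(\min\{k,2^D\})$. This holds in the worst case in the incremental setting, and amortized in the fully dynamic setting (Theorem 5.1). For $D\ge\log_2k$, recomputing from scratch is thus optimal up to a constant factor.
- **Ratio $3$ is the threshold.** In any metric, ratio exactly $3$ can be maintained fully dynamically with worst-case recourse $O(\sqrt{mk})$ if running time is unrestricted. In the incremental setting, polynomial time achieves the same bound amortized (Theorem 5.2).
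- **Low dimension helps.** With unrestricted running time, ratio $2$ can be maintained fully dynamically with amortized recourse $O(2^D\sqrt{mk})$ (Theorem 5.3). By Theorem 5.1, an exponential dependence on $D$ is unavoidable.

### 1.2 Related Works

Static fair $k$-center has polynomial-time $3$-approximations (Chen et al., 2016; Jones et al., 2020). They match well-separated points to nearby centers, and we use this idea throughout. Thejaswi (2026) showed that beating $3$ is NP-hard. Our barrier at $3$ needs no complexity assumption.

For changing data, Chiplunkar et al. (2020) and Gan et al. (2023) give streaming algorithms, Pellizzoni et al. (2023) support deletions in doubling metrics, and Ceccarello et al. (2025) treat sliding windows. These works bound memory or time. We know of no earlier nontrivial bound on recourse under group capacities.

The study of recourse in clustering was started by Lattanzi and Vassilvitskii (2017). For fully dynamic $k$-center, constant ratio with constant recourse is due to Łącki et al. (2024), with improvements by Forster and Skarlatos (2025) and Bhattacharya et al. (2025). Theorems 4.1–4.3 show that this constant becomes $\Theta(m)$ for the fair problem.

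Several of our tools are borrowed. The alternating path in Theorem 4.1 adapts a folklore example from dynamic matching. Nested nets go back to Charikar et al. (2004) and Krauthgamer and Lee (2004). Keeping deleted points in a net hierarchy appears in Cole and Gottlieb (2006), and ranking points through a leveled forest in Łącki et al. (2024). Periodic rebuilding and gradual migration between solutions are used for matchings by Gupta and Peng (2013) and Solomon and Solomon (2021).

## 2 Notation and Terminology

A set is *$r$-separated* if its pairwise distances are all greater than $r$. A set $S$ *covers $Q$ within $r$* if $d(q,S)\le r$ for every $q\in Q$. A metric has *doubling dimension at most $D$* if each closed ball is covered by $2^D$ closed balls of half its radius. We write $\triangle$ for symmetric difference.

We often use the following fact. A ball of radius $r$, or any set of diameter at most $2r$, contains at most one point of a $2r$-separated set.

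## 3 Exchange Technique

This section gives the tools for changing a solution in few places. The lower bounds do not depend on it.

**Definition 3.1.** A *demand* is a pair $(p,\lambda)$ of a location and a *penalty* $\lambda\in[0,\infty]$. An *assignment* is an injective partial map $\sigma$ from the demands to $P$ whose image is feasible. The *charge* of a demand is its distance to its image if it is assigned, and its penalty otherwise. An assignment is *optimal* if its list of charges, sorted in decreasing order, is lexicographically least. Its *centers* are the points of its image.

**Lemma 3.2.** *Let $r=OPT(P)$. Suppose the demands of penalty greater than $r$ sit at distinct points of $P$, which form a $2r$-separated set covering $P$ within $\alpha r$. Then the centers of an optimal assignment have cost at most $(\alpha+1)r$.*

*Proof.* Assign each of these demands to its nearest center in an optimal solution, and leave the others unassigned. By separation this map is injective, and all its charges are at most $r$. So all charges of an optimal assignment are at most $r$. In particular, it assigns each of these demands within distance $r$. ∎

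**Lemma 3.3.** *Suppose one demand or one point is added or removed. From an optimal assignment for the old instance, one can compute in polynomial time an optimal assignment for the new instance that adds at most $m$ centers and removes at most $m$.*

*Proof.* Let $N$ bound the number of demands. Sort all distances and penalties of the two instances, and give the $j$-th smallest value the weight $(N+1)^j$. An assignment is optimal exactly when the total weight of its charges is minimum.

Assignments are the integral circulations of the following network.

- A source sends exactly one unit to each demand.
- A demand has an arc to each point, weighted by distance, and an arc to the sink, weighted by its penalty.
- A point has an arc of capacity $1$ to its group.
- Group $j$ has an arc of capacity $k_j$ to the sink, and the sink has an arc back to the source.

The update changes the bounds on one *special* arc by one unit. This is either a source–demand arc or a point–group arc.

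Let $f$ be the old optimum and $f'$ any new optimum. Decompose $f'-f$ into simple unit cycles, each agreeing in sign with $f'-f$ on every arc. At most one cycle $C$ uses the special arc; put $C=0$ if none does. For any other cycle $Z$, the circulation $f+Z$ is valid for the old instance, so $Z$ has nonnegative weight. Hence $f+C$, which is valid for the new instance, weighs no more than $f'$ and is optimal.

The cycle $C$ enters and leaves each group node at most once. So it adds at most one center and removes at most one center per group. ∎

The next lemma allows nearby points to share a center.

**Lemma 3.4.** *Let $B$ and $O$ be feasible, and let $O$ cover a set $I$ within $r$. Suppose that all but at most $s$ points $p\in I$ have pairwise distinct centers $\sigma(p)\in B$ with $d(p,\sigma(p))\le r$. Then some feasible $S\subseteq B\cup O$ covers $I$ within $r$ and satisfies $|S\triangle B|\le2(2m+1)s$.* (Proved in the appendix.)

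Finally, we need solutions that stay useful for many updates.

**Definition 3.5.** A *$v$-robust cover* of $P$ is a pair $(r,B)$ with $B\subseteq P$ feasible, such that the points of $P$ farther than $r$ from $B$ can be split into at most $v$ sets of diameter at most $2r$. We always take a pair with the least possible $r$.

**Lemma 3.6.** *Let $(r,B)$ be a $v$-robust cover of $P$, and let $|P\triangle P'|\le v$. Then:*

*(i) $r\le OPT(P')$;*

*(ii) the points of $P'$ farther than $r$ from $B\cap P'$ can be split into at most $2v$ sets of diameter at most $2r$.*

*Proof.* (i) Let $O$ be optimal for $P'$. A point of $P$ farther than $OPT(P')$ from $O\cap P$ lies in $P\setminus P'$ or in the cluster of a center in $O\setminus P$. These singletons and clusters form at most $v$ sets of diameter at most $2\,OPT(P')$. Minimality of $r$ gives the claim.

(ii) Take the $v$ sets of the definition, a singleton for each point of $P'\setminus P$, and the ball of radius $r$ around each center of $B\setminus P'$. ∎

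## 4 The Constant-Ratio Setting

### 4.1 A Lower Bound on the Line

An insertion can create a place that only one group can serve. A later insertion can offer that place a second group. Alternating the two pushes one spare unit of capacity back and forth through half of the groups.

**Theorem 4.1.** *Fix $m\ge2$, positive capacities $k_1,\dots,k_m$, a ratio $\rho\ge1$ and an integer $F\ge1$. There is a sequence of at most $2kF$ insertions on the real line on which every sequence of $\rho$-approximate solutions has total recourse at least $kF\lfloor m/2\rfloor/2$.*

*Proof.* Assume $k_1\le\dots\le k_m$, and let $h=\lfloor m/2\rfloor$. Call groups $h+1,\dots,m$ the *reserve*. Their total capacity $K$ is at least $k/2$.

First insert one point of group $m$, and then run $F$ phases. At the start of a phase, let all earlier points lie in an interval of length $\delta\ge1$. The phase uses *sites*, which are intervals of length $\delta$ separated by gaps longer than $\rho\delta$. One site holds all earlier points. The phase begins by creating:

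- for each $i<h$, a *link* $L_i$, which is a site with one point of group $i$ and one of group $i+1$;
- for each $i\le h$, exactly $k_i-1$ *fillers*, each a site with one point of group $i$.

Rounds $q=1,\dots,K$ follow, each with two steps.

1. If $q\ge2$, insert a reserve point into the site $Z_{q-1}$.
2. Create a site $Z_q$ with one point, of group $1$ if $q$ is odd and of group $h$ if $q$ is even.

Choose the groups of the $K-1$ reserve points so that, together with the very first point, they use each reserve group exactly to capacity.

After round $q$, some feasible set meets every site. The old site and $Z_1,\dots,Z_{q-1}$ use the reserve, and the fillers use their own points. The site $Z_q$ and the links use each of the groups $1,\dots,h$ once. So $OPT\le\delta$, and every $\rho$-approximate solution has a center in every site.

The fillers therefore leave one unit of capacity in each group $i\le h$. For odd $q$, the site $Z_q$ takes the unit of group $1$. By induction on $i$, the only center in $L_i$ is then its point of group $i+1$. For even $q$, the site $Z_q$ takes the unit of group $h$, and the only center in $L_i$ is its point of group $i$.

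So each round after the first adds $h-1$ centers in the links and one in $Z_q$. The setup and the first round together also add $h$ centers, because those points are new. A phase thus has recourse at least $Kh\ge kh/2$. Its number of insertions is
$$2(h-1)+(k-K-h)+(2K-1)=k+K+h-3\le2k-3.\qquad∎$$

The bound holds even if the whole sequence is known in advance. One phase needs aspect ratio only $O(\rho k)$ and already forces total recourse $\Omega(mk)$. Each further phase multiplies the aspect ratio by $O(\rho k)$.

### 4.2 Matching Algorithms

Both algorithms give each point of $P$ one demand at its own location, and output the centers of an optimal assignment. It remains to choose penalties that satisfy Lemma 3.2 and rarely change.

**Theorem 4.2.** *In every metric there is a deterministic polynomial-time incremental $9$-approximation with worst-case recourse $2m$.*

*Proof.* Give each point a permanent *level*, and let $N_i$ be the set of points of level at least $i$. The first point has level $\infty$. A later point $x$ gets the largest integer $i$ such that, before its insertion, $d(x,N_j)>2^j$ for all $j\le i$.

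Then $N_i$ is $2^i$-separated, and each point of level $i$ is within $2^{i+1}$ of $N_{i+1}$. Summing a geometric series shows that $N_i$ covers $P$ within $2^{i+1}$.

Give a point of level $i$ the penalty $2^{i-1}$. For $r>0$, the points of penalty greater than $r$ form the set $N_i$, where $i$ is least with $2^i>2r$. This set is $2r$-separated and covers $P$ within $2^{i+1}\le8r$. For $r=0$ they form all of $P$. So Lemma 3.2 gives ratio $9$.

An insertion adds one point and one demand. Two uses of Lemma 3.3 give the recourse. ∎

With deletions, penalties must change. The next theorem makes only $O(1)$ such changes per update on average, counted over all scales together.

**Theorem 4.3.** *Suppose all nonzero distances lie in a known interval $[1,\Delta]$. There is a deterministic fully dynamic $55$-approximation with amortized recourse $O(m)$. Its update time is polynomial in $|P|$, $m$ and $\log\Delta$, and its recourse does not depend on $\Delta$.*

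*Proof.* Let $R_i=8^{i-1}$, and fix the least $L\ge1$ with $R_L\ge\Delta$. We keep sets $A_0=P,A_1,\dots,A_L$ of *anchors*. An anchor is located at a current or deleted point. The invariants are:

- (a) $A_i$ is $R_i$-separated;
- (b) $d(a,P)\le R_i/10$ for every $a\in A_i$;
- (c) for $i\ge1$, $A_i$ covers $A_{i-1}$ within $R_i$;
- (d) for $i\ge1$, each $a\in A_i$ has a designated *child* in $A_{i-1}$ within $R_i/4$, and $a$ is called its *parent*.

By (a) and (d), no anchor has two parents. By (c), $A_i$ covers $P$ within $8R_i/7$.

After an update changes $A_0$, do the following for $i=1,\dots,L$.

1. Remove the anchors of $A_i$ that violate (b). These anchors *die*.
2. While some $a\in A_{i-1}$ is farther than $R_i$ from $A_i$, create an anchor of $A_i$ at $a$, with child $a$. This anchor is *born*.
3. Give a new child to each anchor of $A_i$ whose child died.

Step 3 is possible because the anchor is within $R_i/10+R_i/7\le R_i/4$ of $A_{i-1}$. The steps restore all the invariants.

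Following children from an anchor of $A_i$ leads to a point of $P$ within distance $2R_i/7$. Define the *level* of a point as the highest level of an anchor that leads to it. The points of level at least $i$ then correspond bijectively to $A_i$. They are $(3R_i/7)$-separated and cover $P$ within $10R_i/7$. Only one point has level $L$.

Give level $i<L$ the penalty $3R_i/14$, and give level $L$ the penalty $\infty$. For $r\ge0$, let $i$ be the least level whose penalty exceeds $r$. The points of level at least $i$ are $2r$-separated. If $i=0$, they form all of $P$. Otherwise $3R_{i-1}/14\le r$, so they cover $P$ within $160r/3$. Lemma 3.2 gives ratio $163/3<55$.

Changing a point's level removes one demand and adds one. By Lemma 4.4 below, $T$ updates need $O(T)$ uses of Lemma 3.3. ∎

**Lemma 4.4.** *During the first $T$ updates, levels of surviving points change $O(T)$ times in total.* (Proved in the appendix.)

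## 5 The Small-Ratio Setting

### 5.1 A Lower Bound Below Ratio Three

In ordinary $k$-center, inserting a point can at most halve the optimum. In the fair problem it can lower the optimum much more, since the new point may belong to a group with spare capacity. We build two copies of a gadget. Two insertions make either copy cheap, and the whole budget must then go to the other.

**Theorem 5.1.** *Let $k\ge6$ and $D\ge3$ be integers, and put $w=\min\{k-3,\,2^{D-1}-1\}$. There is a metric of doubling dimension at most $D$, with two groups of capacities $k-1$ and $1$, in which the following hold for every $\rho<3$.*

*(i) Every incremental $\rho$-approximation has worst-case recourse at least $(w-2)/4$.*

*(ii) There are update sequences of growing length on which every sequence of $\rho$-approximate solutions has amortized recourse at least $(w-2)/4-o(1)$.*

*Proof.* Call the groups blue (capacity $k-1$) and red (capacity $1$).

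A *ladder* is a graph with red vertices $c_1,\dots,c_w$, blue vertices $f_1,\dots,f_w$, and two blue *hubs* $x,y$. Its edges are $xc_i$, $c_if_i$ and $f_iy$ for all $i$. Its shortest-path metric has diameter $3$, and $d(c_i,f_j)=3$ for $i\ne j$.

The components of $X$ are two ladders, one red singleton and $k-3-w$ blue singletons. Number the components consecutively, and put points of components $a\ne b$ at distance $10|a-b|$.

A ball of radius less than $10$ has at most $2w+2\le2^D$ points. A ball of radius $r\ge10$ consists of at most $2t+1$ consecutive components, where $t=\lfloor r/10\rfloor$. Any $t$ consecutive components fit in a ball of radius $r/2$, so three such balls suffice. Hence the doubling dimension is at most $D$.

Let $Q$ be $X$ without the four hubs. For $e\in\{1,2\}$, let $Q_e$ be $Q$ together with the hubs of the ladder other than $e$. Let $F_e$ be the set of vertices $f_i$ in ladder $e$.

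We have $OPT(Q)\le3$, by taking the singletons and one blue vertex in each ladder. We also have $OPT(Q_e)\le1$, by taking the singletons, the two hubs and $F_e$.

So a $\rho$-approximate solution for any of these three instances has cost below $10$ and contains all the singletons. It therefore has no red center in a ladder, and at most $w+2$ centers in $F_1\cup F_2$.

In $Q_e$, the only blue point at distance less than $3$ from the vertex $c_i$ of ladder $e$ is its own $f_i$. So every $\rho$-approximate solution for $Q_e$ contains all of $F_e$, and hence at most two points of $F_{3-e}$.

(i) Insert $Q$. For some $e$, the current solution misses at least $(w-2)/2$ points of $F_e$. Now insert the two hubs that turn $Q$ into $Q_e$. These two insertions must bring in all the missing points.

(ii) Insert $Q_1$, and then alternate between $Q_2$ and $Q_1$. Each switch takes four updates and adds at least $w-2$ centers. ∎

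### 5.2 Algorithms at Ratio Three

**Theorem 5.2.** *In every metric there are deterministic algorithms of the following two kinds:*

*(i) a fully dynamic $3$-approximation with worst-case recourse $O(\sqrt{mk})$ and unrestricted running time;*

*(ii) a polynomial-time incremental $3$-approximation with amortized recourse $O(\sqrt{mk})$.*

*Proof.* Divide time into epochs of $u=\lceil\sqrt{k/m}\,\rceil$ updates.

(i) At time $qu$, compute a $2u$-robust cover $(r_q,B_q)$ of $P_{qu}$. Set $(r_{-1},B_{-1})=(0,\emptyset)$. Consider the epoch $qu<t\le(q+1)u$, and put $r=\max\{r_{q-1},r_q\}$. By Lemma 3.6(i), $r\le OPT(P_t)$ throughout the epoch.

Let $I$ be a $2r$-separated subset of $P_{qu}$ of *maximum* size. By Lemma 3.6(ii), each of $B_{q-1}$ and $B_q$ covers all but $4u$ points of $I$ within $r$. So both cover a common subset $I^\circ\subseteq I$ with $|I\setminus I^\circ|\le8u$. For $p\in I^\circ$, fix centers $\sigma(p)\in B_{q-1}$ and $\sigma'(p)\in B_q$ within $r$ of $p$. Different points $p$ get different centers.

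*Migration.* During the epoch we move a working set $W$ from $B_{q-1}$ to $B_q$. It stays feasible and covers $I^\circ$ within $r$, but it may contain deleted points. There are three stages.

1. Remove the points of $B_{q-1}\setminus\sigma(I^\circ)$ one at a time.
2. Replace each $\sigma(p)$ by $\sigma'(p)$, in the order described next.
3. Add the remaining points of $B_q$ one at a time.

In stage 2, draw an arc from the group of $\sigma(p)$ to the group of $\sigma'(p)$ for each pending $p$. If there is a directed cycle, possibly a loop, perform the at most $m$ replacements of a simple one. This keeps all group counts unchanged. Otherwise some arc enters a group with no outgoing arc, and we perform that replacement. The count of that group can only grow from then on, so it stays at most its count in $B_q$.

Each step changes at most $2m$ points, and all steps together change at most $2k$. So the migration fits into the epoch with $O(k/u+m)$ changes per update. Let $W_t$ be the working set at time $t$.

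*Output.* Extend $I\cap P_t$ to a maximal $2r$-separated subset $I_t$ of $P_t$. It covers $P_t$ within $2r$. Since $I$ has maximum size, $|I_t\cap P_{qu}|\le|I|$, and therefore
$$|I_t\setminus I|\le|I\setminus P_t|+|P_t\setminus P_{qu}|\le u.$$
Also $|W_t\setminus P_t|\le2u$. So all but $11u$ points of $I_t$ have distinct centers in $W_t\cap P_t$ within $r$.

Apply Lemma 3.4 to $I_t$, the set $W_t\cap P_t$ and an optimal solution for $P_t$, with radius $OPT(P_t)$. It gives a feasible $S_t\subseteq P_t$ of cost at most $2r+OPT(P_t)\le3\,OPT(P_t)$, with $|S_t\triangle W_t|=O(mu)$. Hence
$$|S_t\triangle S_{t-1}|=O(mu+k/u)=O(\sqrt{mk}).$$

(ii) At the start of an epoch, order the current points by farthest-first traversal. Give each a demand whose penalty is half its distance to the earlier points, with penalty $\infty$ for the first. Compute an optimal assignment, and let $B$ be its centers. For every $r$, the set $\Gamma_r$ of points with penalty greater than $r$ is $2r$-separated and covers these old points within $2r$.

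At a time $t$ in the epoch, try as $r$ the value $0$ and every distance in $P_t$. Choose a maximal set $E_r$ of new points such that $\Gamma_r\cup E_r$ is $2r$-separated. Starting from the epoch's assignment, use Lemma 3.3 to add all new points, and then the demands $(x,\infty)$ for $x\in E_r$. Output the cheapest of the resulting sets of centers.

For $r=OPT(P_t)$, Lemma 3.2 applies with $\alpha=2$, so the ratio is $3$. Every output differs from $B$ in at most $4mu$ points. A change of epoch costs at most $k$, so the amortized recourse is $O(mu+k/u)$. ∎

For two groups, Theorems 5.1 and 5.2(i) show that worst-case recourse $o(k)$ is possible in all metrics if and only if the ratio is at least $3$. This holds in both the incremental and the fully dynamic setting, with unrestricted running time.

### 5.3 Low Dimensions

**Theorem 5.3.** *In metrics of doubling dimension at most $D$, there is a deterministic fully dynamic $2$-approximation with amortized recourse $O(2^D\sqrt{mk})$ and unrestricted running time.*

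*Proof.* If $\sqrt{k/m}\le2^D$, then $k\le 2^D\sqrt{mk}$, and we output an optimal solution at every step. Otherwise use epochs of length $u=\lceil2^{-D}\sqrt{k/m}\,\rceil$. At the start of each epoch, compute a $u$-robust cover $(r,B)$.

At a time $t$ in the epoch, Lemma 3.6 gives $r\le OPT(P_t)$. It also shows that the points farther than $r$ from $B\cap P_t$ form at most $2u$ sets of diameter at most $2r$. Each such set is covered by $4^D$ balls of radius $r/2$. Pick one point of the set from each ball that meets it.

Let $I$ consist of the picked points and $B\cap P_t$. Then $I$ covers $P_t$ within $r$. Each point of $B\cap P_t$ serves as its own center, so Lemma 3.4 applies with $s=2u\cdot4^D$ and radius $OPT(P_t)$.

It gives a feasible set of cost at most $r+OPT(P_t)\le2\,OPT(P_t)$ that differs from $B$ in $O(4^Dmu)$ points. The amortized recourse is $O(4^Dmu+k/u)=O(2^D\sqrt{mk})$. ∎

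## 6 Future Direction

The optimal recourse is $\Theta(m)$ for sufficiently large constant ratios, in the settings of Theorems 4.2 and 4.3. In general metrics, the optimal worst-case recourse is $\Theta(k)$ for ratios below $3$, even with two groups. At ratio $3$ we have only placed it between $\Omega(m)$ and $O(\sqrt{mk})$, and the least ratio that permits $O(m)$ is open.

It is also open whether Theorem 4.3 has a worst-case version, and whether Theorem 5.2(i) can be achieved in polynomial time. Finally, our algorithms store the whole input. It would be useful to combine their recourse with the small memory of the coreset of Gan et al.

## A Some Proofs

**Proof of Lemma 3.4.** For each $p\in I$, fix $o(p)\in O$ within $r$ of $p$. Let $U_0$ be the set of centers $o(p)$ for which $\sigma(p)$ is undefined, so that $|U_0|\le s$. For $U_0\subseteq U\subseteq O$, the set
$$S(U)=U\cup\{\sigma(p):o(p)\notin U\}$$
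covers $I$ within $r$.

Let $b_j$ be the number of centers $\sigma(p)$ in group $j$ with $o(p)\notin U$. Let $\ell_j$ be $b_j$ plus the number of points of $U$ in group $j$. Define the *excess* of $U$ as $\sum_j(\ell_j-k_j)^+$. The excess of $U_0$ is at most $s$, and $S(U)$ is feasible when the excess is zero. We show that a positive excess can be lowered by adding at most $2m$ centers to $U$.

Let $a_j$ be the number of points of $O\setminus U$ in group $j$. Since $O$ is feasible, $\ell_j-b_j+a_j\le k_j$. Equivalently,
$$(\ell_j-k_j)^++a_j\le b_j+(k_j-\ell_j)^+.$$
So we can give distinct *slots* to all units of excess and all points of $O\setminus U$, each slot in the recipient's own group. A slot is either a unit of unused capacity or a center $\sigma(p)$ with $o(p)\notin U$. In the second case we say that it *belongs to* $o(p)$.

Take a unit of excess. Its group has no unused capacity, so its slot belongs to some $o_1$. Let the slot of $o_1$ belong to $o_2$, and so on. Stop at the first $o_z$ whose slot is unused capacity, or belongs to some $o_y$ with $y\le z$. In the first case set $y=1$.

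Suppose $o_a$ and $o_b$ are in the same group, where $a<b<y$ or $y\le a<b$. Then give $o_a$ the slot of $o_b$, and delete $o_{a+1},\dots,o_b$ from the list. This keeps $o_y$ in the list. When no such shortcut remains, the groups are distinct before $o_y$, and also distinct from $o_y$ onward. So the list has at most $2m$ members.

Add the list to $U$. This releases all slots that belong to its members. Each added center is offset by its own slot, and so is the initial unit of excess. Hence the excess falls.

After at most $s$ repetitions, $S(U)$ is feasible and $|S(U)\setminus B|\le|U|\le(2m+1)s$. Add points of $B$ to $S(U)$ for as long as it stays feasible, and call the result $S$. In each group, either $S$ contains all points of $B$ or the capacity is reached. Therefore $|B\setminus S|\le|S\setminus B|\le(2m+1)s$. ∎

**Proof of Lemma 4.4.** Anchors die only during deletions. When $p$ is deleted, an anchor that dies at level $i$ is within $R_i/10$ of $p$. By (a), at most one anchor dies per level.

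Let $\delta=d(p,P\setminus\{p\})$. For this deletion, call level $i$ *low* if $3R_i<\delta$, and *high* otherwise. Level $0$ is low. Invariant (b) gives:

> (∗) If level $i$ is low, then after the deletion no anchor of level at most $i$ is within $5R_i/2$ of $p$.

*Step 1: the number $H$ of deaths at high levels is at most $69T$.* Define
$$\Phi=\sum_i\sum_{a\in A_i}\max\{0,\ d(a,P)/R_i-1/20\}.$$
An anchor born at level $i$ is within $R_{i-1}/10$ of $P$, so it contributes $0$. Insertions do not increase $\Phi$.

During a deletion, first discard the anchors that die at low levels. By (∗), the other anchors at low levels keep their distance to $P$. At each high level, at most one anchor has its distance increased, and by at most $\delta$. So $\Phi$ grows by at most
$$\sum_{i:\,R_i\ge\delta/3}\delta/R_i\le24/7.$$
Each death at a high level then lowers $\Phi$ by more than $1/20$. Hence $H\le69T$.

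By (∗), an anchor that dies while its child survives is at a high level. Also by (∗), an anchor that dies while its parent survives is at a high level or at the topmost low level.

*Step 2: there are at most $T+4H$ promotions.* A *promotion* is a birth whose child existed before the update. That child was covered before the update, so a promotion at level $i$ lies within $R_i$ of an anchor that has just died at level $i$. It is therefore within $1.1R_i$ of $p$, and by (∗) the level is high.

Every other birth is at the location of an anchor just born one level lower, where an inserted point counts as born at level $0$. So all anchors born at level $i$ in one update are within $1.1R_i$ of the updated point. Call them a *batch*. A batch has diameter at most $2.2R_i$.

Two anchors of $A_i$ that both have parents are more than $R_{i+1}/2=4R_i$ apart. So between updates, at most one member of a batch has a parent. Call a batch *closed* if one does, and *open* if it has a surviving member but none has a parent.

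We first count how often a batch is created open or becomes open.

- Consider the batches created by one update. If one of them contains an anchor whose child is newborn, then the new batch one level lower is closed. So the number created open is at most the number that contain no such anchor. A batch of that kind is either an inserted point or consists of promotions, and promotions require a high death at their level. This gives at most $T+H$ in total.
- A closed batch becomes open in only two ways. Either the parent dies while its child survives, or the member with the parent dies while another member survives. By (∗), both are high deaths. This gives at most $2H$ in total.

Now consider a promotion at level $i+1$ whose child $a$ lies in batch $\mathcal B$. If $\mathcal B$ was open, it becomes closed, and this happens at most $T+3H$ times.

Otherwise some member of $\mathcal B$ had a parent $b$, and $d(a,b)\le2.2R_i+R_{i+1}/4<R_{i+1}$. Since $a$ was found uncovered, $b$ has just died, at a high level. The child of $b$ lies in only one batch, and a batch yields at most one promotion per update. So this case occurs at most $H$ times.

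*Step 3: level changes.* Suppose a surviving point changes level. Follow its chain of parents before and after the update. The last common anchor of the two chains survives and has lost, gained or changed its parent. Different points give different such anchors. There are three possibilities for this anchor.

- Its parent died. By Step 1, this happens at most $H$ times.
- It became the child of a promotion. By Step 2, this happens at most $T+4H$ times.
- It was adopted by an anchor whose child died. By Step 1, this happens at most $T+H$ times.

The total is at most $2T+6H=O(T)$. ∎
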